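# Lexicographic Optimization with Gradients Only: A Sharp Smoothness Threshold and Optimal Convex Rates at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Fully first-order bilevel methods such as BOME minimize one objective over the minimizers of another, using a Polyak–Łojasiewicz (PL) inequality in place of strong convexity. We study the cost of this approach for a hierarchy of $k$ objectives, each PL on the solution set of its predecessors. If the $k$-th derivatives are Lipschitz, a simple recursion of gradient descent comes within distance $\varepsilon$ of the solution set after $O(\log^k(1/\varepsilon))$ gradient evaluations, in any dimension and without convexity. With one derivative fewer, every randomized algorithm needs a number of queries exponential in the dimension. For convex objectives with Lipschitz gradients, the optimal complexity is $\Theta(\varepsilon^{-(2^{k-1}-1)})$, which is doubly exponential in the depth. More generally, a convex hierarchy with growth exponents $p_1,\dots,p_k$ has the same optimal rate as one convex function with growth exponent $p_1\cdots p_k$.

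## 1 Introduction

We study the lexicographic optimization problem
$$
\text{find } x\in X_k,\qquad X_i=\operatorname*{argmin}_{x\in X_{i-1}}f_i(x),\quad i=1,\dots,k, \tag{1}
$$
where $X_0\subseteq\mathbb R^d$ is known and each minimum $f_i^*$ is attained. A *query* at a point of $X_0$ returns the values and gradients of all the $f_i$. An *$\varepsilon$-solution* is a point within distance $\varepsilon$ of $X_k$.

Problem (1) models strict priorities, as in robot control [3] and in reinforcement learning with ordered rewards [4]. Bilevel optimization is the case $k=2$, with $f_1$ the value gap $g(v,\theta)-\min_{\theta'}g(v,\theta')$ of the inner objective. Ye, Liu, Wright, Stone and Liu [1] derived BOME from this reformulation and from a method for two lexicographic objectives [2]. Assuming Lipschitz gradients and a PL inner problem, they proved convergence to stationary points with no Hessian computation.

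Locating the solution of (1) is harder. Each $X_i$ is known only through the earlier objectives, and a small error at one level can move the solution of the next by much more. Without a growth condition, even two convex objectives defeat zero-respecting first-order methods [5]. We ask whether a PL inequality at every level makes the whole hierarchy easy, as it does a single objective.

Our contributions are the following. **1)** We give a fully first-order method with polylogarithmic, dimension-free complexity at every fixed depth. **2)** We show that the order of smoothness it requires cannot be lowered by one, whatever the algorithm. **3)** We determine the optimal complexity of convex hierarchies for general growth exponents and Hölder smoothness, with no logarithmic gap. For $k\ge2$ and PL levels, the results are:

| Objectives | Lipschitz derivative | Queries | Result |
|---|---|---|---|
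| nonconvex | order $k$ | $O(\log^k(1/\varepsilon))$ | Theorem 1 |
| nonconvex | order $k-1$ | $e^{\Omega(d)}$ for $\varepsilon=1/2$ | Theorem 2 |
| convex | order $1$ | $\Theta(\varepsilon^{-(2^{k-1}-1)})$ | Theorem 3 |

## 2 Background

**Weighted sums.** The classical approach to (1) minimizes a combination of the objectives with rapidly decreasing weights [6]. In the convex case we minimize such sums with the following method.

*Fact 1 (fast gradient method [8, 9]).* Let $F$ be convex on a closed convex set $Q$ that lies within distance $\varrho$ of a starting point in $Q$. Suppose $\|\nabla F(x)-\nabla F(y)\|\le H\|x-y\|^\nu$ on $Q$, where $\nu\in[0,1]$ and $\nabla F$ is a subgradient if $\nu=0$. Then a point of $Q$ with $F\le\min_QF+\eta$ can be found with $O\big(1+(H\varrho^{1+\nu}/\eta)^{2/(1+3\nu)}\big)$ queries. The constant is absolute.

For one function with $F-\min F\gtrsim\operatorname{dist}(\cdot,\operatorname{argmin}F)^p$ and $p>1+\nu$, restarting this method gives the optimal rate $\varepsilon^{-2(p-1-\nu)/(1+3\nu)}$ [8, 10].

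**Attraction points.** The limit of gradient descent from a given start is called its attraction point in [1]. For smooth PL functions these limits lie on a manifold.

*Fact 2 (Rebjock and Boumal [11]).* Let $h$ be $C^2$ near a local minimizer $u_0\in\mathbb R^n$, with $\|\nabla h\|^2\ge\mu(h-h(u_0))$ nearby. Then near $u_0$ the set $\{h=h(u_0)\}$ is a $C^1$ submanifold whose tangent space at $u_0$ is $\ker\nabla^2h(u_0)$. The nonzero eigenvalues of $\nabla^2h(u_0)$ are at least $\mu/2$.

On this manifold, the derivative of the attraction-point map is the projector onto the tangent space [12, 13]. We prove the quantitative, nested version that we need.

## 3 Method

**Nested Attraction.** Suppose a routine $R_{i-1}$ sends points back to $X_{i-1}$ by gradient descent. Starting on $X_{i-1}$, take a tiny step along $-\nabla f_i$ and call $R_{i-1}$. The call undoes the normal part of the step and keeps the tangential part. The net displacement therefore reveals the gradient of $f_i$ along $X_{i-1}$. Descending along this gradient defines the next routine $R_i$.

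> **Algorithm 1: Nested Attraction**
>
> **Output:** $R_k(0,\varepsilon)$, where $R_0(y,\eta)=y$ and $R_i(y,\eta)$ is computed as follows.
>
> 1. Set $\sigma=c_i\eta^2$, $T=\lceil C_i\log(1/\sigma)\rceil$ and $\hat x_0=R_{i-1}(y,\sigma^2)$.
> 2. For $t=0,\dots,T-1$, set
> $$\hat G_t=\frac{\hat x_t-R_{i-1}\big(\hat x_t-\sigma\nabla f_i(\hat x_t),\,\sigma^2\big)}{\sigma},\qquad \hat x_{t+1}=R_{i-1}\big(\hat x_t-\alpha_i\hat G_t,\,\sigma^2\big).$$
> 3. Return $\hat x_T$.
>
> **Remark:** The constants $\alpha_i,c_i,C_i$ do not depend on $\varepsilon$ or $d$. The routine $R_1$ is plain gradient descent.

**Restarted Weighted Sums.** Convex solution sets may have corners, so we treat them differently. Suppose level $i$ grows like $\mu_i\operatorname{dist}^{p_i}$. For a target distance $r\in(0,1]$, define
$$
r_k=r,\qquad r_{i-1}=\tfrac14\mu_ir_i^{p_i},\qquad F_r=\sum_{i=1}^k2^{i-1}\frac{r_0}{r_{i-1}}\,f_i. \tag{2}
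$$

> **Algorithm 2: Restarted Weighted Sums**
>
> 1. Set $x=0$. Let $J\ge0$ be the least integer with $2^{J+1}\varepsilon\ge1$.
> 2. For $j=J,\dots,0$, set $r=2^j\varepsilon/3$. Using Fact 1, replace $x$ by a point that minimizes $F_r$ to accuracy $r_0$ over $\{y\in X_0:\|y-x\|\le6r\}$.
> 3. Return $x$.

## 4 Analysis

Section 4.1 states the nested PL condition. Sections 4.2 and 4.3 give the two sides of the smoothness threshold, and Section 4.4 treats convex objectives. A randomized algorithm *succeeds* on a class if it returns an $\varepsilon$-solution with probability at least $1/2$ on every member.

### 4.1 The nested PL condition

We do not assume that $X_{i-1}$ is a manifold, so we measure descent on it by the slope
$$
\operatorname{sl}_i(x)=\limsup_{y\to x,\ y\in X_{i-1}}\frac{[f_i(x)-f_i(y)]_+}{\|x-y\|},
$$
taken to be zero at isolated points. On a $C^1$ submanifold this is the norm of the projected gradient. Until Section 4.4, let $X_0=\mathbb R^d$ and $0<\mu\le1\le L$.

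**Assumption 1 (Nested PL inequality).** For each $i$ and $x\in X_{i-1}$, we have $\operatorname{sl}_i(x)^2\ge\mu\min\{1,\,f_i(x)-f_i^*\}$.

**Assumption 2 (Smoothness of order $m$).** Each $f_i$ is $C^m$, its derivatives of orders $1,\dots,m$ have operator norm at most $L$, and its $m$-th derivative is $L$-Lipschitz. Also $\operatorname{dist}(0,X_k)\le L$.

The truncation at $1$ allows unbounded objectives with bounded gradients. An example is hierarchical least squares, $f_i=(1+\|A_i\Phi(x)-b_i\|^2)^{1/2}$, where $\Phi$ is a bi-Lipschitz diffeomorphism with bounded derivatives. The objectives may conflict, so $\nabla f_i$ need not vanish on $X_i$.

### 4.2 Convergence with smoothness of order $k$

**Theorem 1.** Suppose Assumptions 1 and 2 hold with $m=k$, and let $0<\varepsilon\le1/2$. For suitable $\alpha_i,c_i,C_i$, Algorithm 1 returns an $\varepsilon$-solution after $O(\log^k(1/\varepsilon))$ gradient evaluations. All constants depend only on $k,L,\mu$.

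The algorithm never evaluates the higher derivatives. They are needed because each passage from $X_{i-1}$ to $X_i$ can lose one order of regularity.

### 4.3 Hardness with smoothness of order $k-1$

**Theorem 2.** For each $k\ge2$ there are $L,\mu$, depending only on $k$, such that the following holds for all $d\ge k$. Consider the problems in $\mathbb R^d$ that satisfy Assumptions 1 and 2 with $m=k-1$. Every randomized algorithm that succeeds on them with $\varepsilon=1/2$ needs at least
$$
\tfrac12e^{(d-k+1)/32}-1
$$
queries. This holds even if a query returns all derivatives up to order $k-1$.

Hence, under Assumption 1, smoothness of order $m$ permits a dimension-free algorithm for all $L,\mu$ **if and only if $k\le m$**. For $k=2$, PL inequalities and Lipschitz gradients do not suffice to locate the solution. This is consistent with [1], whose guarantee concerns stationarity.

### 4.4 Optimal rates with convex objectives

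Now let $X_0$ be the ball of radius $1/2$ about the origin, and fix $\nu\in[0,1]$.

**Assumption 3 (Convexity and nested growth).** Each $f_i$ is convex, with $\|\nabla f_i\|\le1$ and $\|\nabla f_i(x)-\nabla f_i(y)\|\le2\|x-y\|^\nu$ on $X_0$. If $\nu=0$, then $\nabla f_i$ is a subgradient selection. Moreover,
$$
f_i(x)-f_i^*\ge\mu_i\operatorname{dist}(x,X_i)^{p_i}\qquad(x\in X_{i-1}),
$$
where $\mu_i\in(0,1]$, $p_1\ge1+\nu$ and $p_2,\dots,p_k\ge1$.

Convexity gives $\operatorname{sl}_i(x)\ge(f_i(x)-f_i^*)/\operatorname{dist}(x,X_i)$ for $x\in X_{i-1}\setminus X_i$. So $p_i=2$ implies the PL inequality at level $i$.

**Theorem 3.** Let $k\ge2$ and $P=p_1\cdots p_k>1+\nu$. Put
$$
\bar\mu=\mu_1\,\mu_2^{p_1}\,\mu_3^{p_1p_2}\cdots\mu_k^{p_1\cdots p_{k-1}},\qquad
N^*=\big(\bar\mu\,\varepsilon^{P-1-\nu}\big)^{-2/(1+3\nu)}.
$$

(a) Under Assumption 3, for $0<\varepsilon\le1/2$, Algorithm 2 returns an $\varepsilon$-solution after $O(N^*)$ queries.

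(b) Let $\varepsilon\le1/100$ and all $\mu_i\le2^{-11}$. In sufficiently high dimension, every randomized algorithm that succeeds under Assumption 3 needs $\Omega(N^*)$ queries. This holds even when $f_2,\dots,f_k$ are known coordinate functions.

The constants depend only on $\nu,p_1,\dots,p_k$.

In the smooth PL case the proof is uniform in the depth.

**Corollary 1.** Let $\nu=1$, $p_i=2$, $\mu_i=\mu\le2^{-11}$ and $\varepsilon\le1/100$. There are absolute constants $c,C>0$ such that, for every $k\ge2$, the optimal dimension-free number of queries lies between
$$
\frac{c}{\sqrt\mu}\Big(\frac1{1000\,\mu\varepsilon}\Big)^{2^{k-1}-1}
\qquad\text{and}\qquad
\frac{C}{\sqrt\mu}\Big(\frac{12}{\mu\varepsilon}\Big)^{2^{k-1}-1}.
$$

**Remark.** One smooth convex PL objective costs $O(\log(1/\varepsilon))$ queries. Two, three, four and five such objectives cost $\varepsilon^{-1}$, $\varepsilon^{-3}$, $\varepsilon^{-7}$ and $\varepsilon^{-15}$. In the worst case, no barrier, primal-dual or multi-timescale scheme improves on restarted weighted sums.

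## 5 Related Works

For two nonconvex levels, stationarity guarantees were developed after [1, 2] in [16–18] under PL conditions, and in [19] without them. For two convex levels, Zhang et al. [5] give near-optimal bounds for one-sided accuracy in the objective values. Chen et al. [14] and the preprint [15] analyze penalties under Hölderian error bounds. In particular, for two smooth objectives with the second strongly convex, the rate in Theorem 3(a) is known up to logarithms. We know of no published matching lower bound under growth conditions.

For more levels, Cabot [6] proves asymptotic convergence of a proximal scheme, and Shafiei, Kungurtsev and Mareček [7] analyze proximal-gradient iterations for convex hierarchies. The multilevel methods of [20–22] give each level its own variable and a unique response. In (1), by contrast, the later objectives matter only because the earlier minimizers are not unique. To our knowledge, neither the smoothness threshold nor the optimal rates at general depth were known.

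Several ingredients come from earlier work.

- Algorithm 1 builds on the derivative of the limit map [12, 13] and on [11].
- The multiplication of exponents parallels Sturm's error bounds from facial reduction [23].
- Theorem 2 hides a direction in a narrow region, as Kornowski and Shamir [24] do for nonsmooth functions. The new step is a lifting that gains one derivative per level.
- Theorem 3(b) uses a smoothed maximum in the manner of Guzmán and Nemirovski [25], with random rotations as in [26]. The new step is a chain of slack variables that gives every level the required growth.

## 6 Conclusion and Future Work

With enough derivatives, each additional PL objective costs at most a logarithmic factor in gradient evaluations. Without them, nonconvex hierarchies are intractable in high dimension, and each convex level with quadratic growth squares the accuracy required of the level before it.

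Our results assume exact oracles and known problem constants, and the lower bounds use high dimension. We do not know whether the factor $\log^k(1/\varepsilon)$ in Theorem 1 can be reduced to $\log(1/\varepsilon)$, and we have not optimized how its constant depends on $k$.

## A Proof of the Result in Section 4.2

Throughout this appendix Assumptions 1 and 2 hold with $m=k$. The constants in $c$, $C$ and $O(\cdot)$ depend only on $k,L,\mu$ and may change from line to line.

### A.1 Technical Lemmas

**Lemma 1.** For $0\le i\le k-1$, the set $X_i$ is a $C^1$ submanifold. Its orthogonal tangent projector $P_i$ satisfies, for $x,y\in X_i$,
$$
\|P_i(x)-P_i(y)\|\le C\|x-y\|,\qquad\|(I-P_i(x))(y-x)\|\le C\|x-y\|^2. \tag{3}
$$
If $i\ge1$, the field $G_i=P_{i-1}\nabla f_i$ satisfies
$$
\|P_i(x)G_i(y)\|\le C\|x-y\|^2\qquad(x\in X_i,\ y\in X_{i-1}). \tag{4}
$$

Define $G_k$ by the same formula. For every $1\le i\le k$, the field $G_i$ is then Lipschitz on $X_{i-1}$, vanishes on $X_i$, and has $\|G_i\|=\operatorname{sl}_i\le L$.

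**Lemma 2.** Fix $1\le i\le k$ and a constant $C_0$. There are constants $\alpha\in(0,\frac1{2L}]$ and $\rho\in(0,1)$ with the following property for all $0<\sigma\le c$. If points $x_t\in X_{i-1}$ satisfy $\operatorname{dist}(x_0,X_i)\le C_0$ and
$$
\|x_{t+1}-x_t+\alpha G_i(x_t)\|\le C_0\big(\alpha^2\|G_i(x_t)\|^2+\sigma\big), \tag{5}
$$
then $\operatorname{dist}(x_t,X_i)\le C\big(\rho^t\operatorname{dist}(x_0,X_i)+\sqrt\sigma\big)$.

**Lemma 3.** The constants of Algorithm 1 can be chosen so that the following holds. Let $0\le i\le k$, $0<\eta\le1/2$, $x\in X_i$ and $\|v\|\le L$. Then $\hat y=R_i(x+v,\eta)$ satisfies $\operatorname{dist}(\hat y,X_i)\le\eta$. If $i<k$, then also
$$
\|\hat y-x-P_i(x)v\|\le C\|v\|^2+\eta. \tag{6}
$$

### A.2 Proof of Theorem 1

Choose $x\in X_k$ with $\|x\|\le L$, and apply Lemma 3 with $v=-x$. It shows that $R_k(0,\varepsilon)$ is an $\varepsilon$-solution.

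The number $Q_i(\eta)$ of queries made by $R_i(\cdot,\eta)$ satisfies $Q_0=0$ and
$$
Q_i(\eta)\le T+(2T+1)Q_{i-1}(\sigma^2).
$$
Both $T$ and $\log(1/\sigma^2)$ are $O(\log(1/\eta))$. Induction gives $Q_i(\eta)=O(\log^i(1/\eta))$. ∎

### A.3 Proofs of Technical Lemmas

**Proof of Lemma 1.** Call a field on an open set *$j$-regular* if its derivatives of orders $0,\dots,j$ are bounded by $C$ in operator norm and the $j$-th is locally $C$-Lipschitz. We add to the induction the claim that $P_i$ extends to a $(k-1-i)$-regular field on a tube $\{\operatorname{dist}(\cdot,X_i)<c\}$. For $i=0$, take $P_0=I$.

Let $1\le i\le k-1$ and write $P=P_{i-1}$. On the tube around $X_{i-1}$, both $P$ and $G=P\nabla f_i$ are $(k-i)$-regular, and $k-i\ge1$. Therefore
$$
A=P\,(DG)\,P+(I-P)
$$
is $(k-1-i)$-regular there.

*The set $X_i$ is a manifold.* Fix $x\in X_i$. Near $x$, parametrize $X_{i-1}$ as a graph $\Phi(u)=x+u+\varphi(u)$ over its tangent space. The matrix $D\varphi(u)$ is a smooth function of $P(\Phi(u))$, so $\Phi$ is $C^2$.

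The function $h=f_i\circ\Phi$ has gradient $D\Phi^\top G(\Phi)$. The singular values of $D\Phi$ are at least one, and $G(\Phi)$ lies in its range. Thus $\|\nabla h\|^2\ge\|G(\Phi)\|^2\ge\mu(h-h(0))$ near $0$. Since $G(x)=0$, the Hessian $\nabla^2h(0)$ is the restriction of $A(x)$ to the tangent space of $X_{i-1}$.

By Fact 2, $X_i$ is a $C^1$ submanifold near $x$. Moreover $A(x)$ is symmetric, its kernel is the tangent space of $X_i$, and its other eigenvalues are at least $\mu/2$.

*The projector is regular.* On a sufficiently thin tube around $X_i$, every $A(y)$ is within $\mu/8$ of some $A(x)$ with $x\in X_i$. Hence $\|(\zeta I-A(y))^{-1}\|\le8/\mu$ for $|\zeta|=\mu/4$. The formula
$$
P_i(y)=\frac1{2\pi\sqrt{-1}}\oint_{|\zeta|=\mu/4}(\zeta I-A(y))^{-1}\,d\zeta
$$
extends the tangent projector. Differentiating the resolvent shows that this extension is $(k-1-i)$-regular.

*The estimates.* For $\|x-y\|\ge c$, the bounds (3) and (4) follow from boundedness. Otherwise the segment $[x,y]$ lies in the tubes, which gives the first part of (3).

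For such $x\in X_i$ and $y\in X_{i-1}$, Taylor's theorem gives $G(y)=DG(x)(y-x)+O(\|y-x\|^2)$. By (3) at level $i-1$, and because $G(y)=P(y)G(y)$,
$$
y-x=P(x)(y-x)+O(\|y-x\|^2),\qquad G(y)=P(x)G(y)+O(\|y-x\|^2).
$$
Combining the three relations,
$$
G(y)=A(x)(y-x)+O(\|y-x\|^2).
$$
Since $P_i(x)A(x)=0$, this proves (4). If $y\in X_i$, then $G(y)=0$, and the spectral gap of $A(x)$ gives the second part of (3). ∎

**Proof of Lemma 2.** Write $e=f_i-f_i^*$. Smoothness, the bound $\|\nabla f_i\|\le L$ and (3) give
$$
e(y)\le e(x)+\langle G_i(x),y-x\rangle+C\|y-x\|^2\qquad(x,y\in X_{i-1}).
$$
Taking $x\in X_i$ shows $e(x_0)\le C\operatorname{dist}(x_0,X_i)^2\le E$ for a constant $E\ge2$. Inserting (5) and taking $\alpha$ small gives
$$
e(x_{t+1})\le e(x_t)-\tfrac\alpha2\|G_i(x_t)\|^2+C\sigma\le e(x_t)-\tfrac{\alpha\mu}2\min\{1,e(x_t)\}+C\sigma.
$$
Assume $C\sigma\le\alpha\mu/2$. Then $e(x_{t+1})\le\max\{e(x_t),2\}$, so $e(x_t)\le E$ for all $t$. Consequently
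$$
e(x_{t+1})\le\rho^2e(x_t)+C\sigma,\qquad\rho^2=1-\frac{\alpha\mu}{2E},
$$
and $e(x_t)\le\rho^{2t}e(x_0)+C\sigma$.

It remains to show $\operatorname{dist}(x,X_i)\le C\sqrt{e(x)}$ for $x\in X_{i-1}$ with $e(x)\le E$. Put $\lambda=\frac14\sqrt{\mu/E}$, and let $y$ minimize $\sqrt{e(y)}+\lambda\|y-x\|$ over the closed set $X_{i-1}$. Then $e(y)\le E$, and the slope of $\sqrt e$ at $y$ is at most $\lambda$. If $e(y)>0$, Assumption 1 makes this slope at least $2\lambda$. So $y\in X_i$, and $\lambda\|y-x\|\le\sqrt{e(x)}$. ∎

**Proof of Lemma 3.** The case $i=0$ is immediate. Assume the lemma for $i-1$, and let $x_t$ be a point of $X_{i-1}$ nearest to $\hat x_t$.

*The iterates satisfy (5).* The first inner call gives $\|\hat x_0-x_0\|\le\sigma^2$ and
$$
x_0-x=P_{i-1}(x)v+O(\|v\|^2+\sigma^2). \tag{7}
$$
Suppose $\|\hat x_t-x_t\|\le\sigma^2$. Applying (6) at level $i-1$ with base point $x_t$ gives $\hat G_t=G_i(x_t)+O(\sigma)$.

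For $\alpha_i\le1/(2L)$ and small $\sigma$, the point $\hat x_t-\alpha_i\hat G_t$ is within distance $1$ of $x_t$. A second application of the induction hypothesis gives $\|\hat x_{t+1}-x_{t+1}\|\le\sigma^2$ and (5), with $C_0$ independent of $\alpha_i$. We may therefore take $\alpha_i$ from Lemma 2. Together with (7), that lemma yields
$$
d_t:=\operatorname{dist}(x_t,X_i)\le C(\rho^t\|v\|+\sqrt\sigma).
$$
Choose $C_i$ so that $\rho^T\le\sqrt\sigma$. Then $\operatorname{dist}(\hat x_T,X_i)\le C\sqrt\sigma$.

*The tangential displacement is preserved.* Let $i<k$ and put $\ell=\|v\|+T\sqrt\sigma$. Since $\|G_i(x_t)\|\le Cd_t$, we have
$$
\sum_{t\le T}d_t\le C\ell,\qquad\max_{t\le T}\|x_t-x\|\le C\ell.
$$
Let $y_t$ be a point of $X_i$ nearest to $x_t$, so $\|y_t-x\|\le C\ell$. By (3) and (4),
$$
\|P_i(x)G_i(x_t)\|\le\|P_i(y_t)G_i(x_t)\|+C\|y_t-x\|\,d_t\le C\ell d_t.
$$
Apply $P_i(x)$ to the steps in (5) and sum over $t$. This gives $\|P_i(x)(x_T-x_0)\|\le C\ell^2$. Since $P_i(x)P_{i-1}(x)=P_i(x)$, equation (7) implies
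$$
P_i(x)(x_T-x)=P_i(x)v+O(\ell^2).
$$
For the normal part, (3) applied to $x$ and $y_T$ gives $\|(I-P_i(x))(x_T-x)\|\le d_T+C\ell^2$.

Finally, $\ell^2\le2\|v\|^2+2T^2\sigma$ and $T^2\sigma\le C\sqrt\sigma$. So the left side of (6) is at most $C\|v\|^2+C\sqrt\sigma$. Taking $\sigma=c_i\eta^2$ with $c_i$ small proves both assertions. ∎

## B Proof of the Result in Section 4.3

We use the spherical cap bound [27]. If $w$ is uniform on the unit sphere of an $n$-dimensional subspace and $z$ is fixed, then
$$
\Pr\big[\langle w,z\rangle>t\|z\|\big]\le e^{-nt^2/2}\qquad(0<t<1). \tag{8}
$$

Let $n=d-k+1$. Fix a unit vector $e\in\mathbb R^{n+1}$, let $w\perp e$ be a unit vector, and put $a=(e+w)/\sqrt2$. Write $\omega(t)=\sqrt{1+t^2}-1$. All derivatives of $\omega$ of positive order are bounded, and $\omega'^2\ge c\min\{1,\omega\}$. Constants in this appendix do not depend on $n$ or $w$.

Define reference functions of $(z,y_1,\dots,y_j)\in\mathbb R^{n+1+j}$ by
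$$
\bar h_0=\omega(\|z\|),\qquad\bar h_j=\omega(y_j-\bar h_{j-1}).
$$
They do not depend on $w$. They are smooth, vanish at the origin, and have bounded derivatives of every positive order.

Let $S^m$ be the class of functions $u$, smooth off the origin and with $u(0)=0$, such that
$$
\|D^lu(x)\|\le C_l\|x\|^{m-l}\quad(0<\|x\|\le1,\ l\ge0),\qquad\|D^lu(x)\|\le C_l\quad(\|x\|\ge1,\ l\ge1).
$$
For $m\ge2$, the derivatives of such a function of order below $m$ tend to zero at the origin, and its $m$-th derivative is bounded off the origin. So it is $C^{m-1}$, with bounded derivatives of orders $1,\dots,m-1$ and a Lipschitz derivative of order $m-1$.

### B.1 Technical Lemma

**Lemma 4.** There are functions $h_j\ge0$ on $\mathbb R^{n+1+j}$, for $j\ge0$, with the following properties.

1. The difference $\Delta_j=h_j-\bar h_j$ belongs to $S^{j+2}$ and vanishes wherever $\langle a,z\rangle\le0.9\|z\|$.
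2. $\|\nabla h_j\|^2\ge c_j\min\{1,h_j\}$ for a constant $c_j>0$.
3. The zero set of $h_0$ is the ray $\{ta:t\ge0\}$. For $j\ge1$, the zero set of $h_j$ is the graph $\{y_j=h_{j-1}\}$.

### B.2 Proof of Theorem 2

On the variables $(z,y_1,\dots,y_{k-2})\in\mathbb R^d$, set
$$
f_1=h_{k-2},\qquad f_i=y_{k-i}\quad(2\le i\le k-1),\qquad f_k=\omega(\langle e,z\rangle-1).
$$
By property 1, all objectives have smoothness of order $k-1$.

*Assumption 1 holds.* Level $1$ is property 2. Let $2\le i\le k-1$. Induction and property 3 show that $X_{i-1}$ is the graph $y_{k-i}=h_{k-i-1}$, with all $y$-coordinates of larger index equal to zero. On this graph $f_i=h_{k-i-1}$, whose minimum is zero. Since $h_{k-i-1}$ is Lipschitz, $\operatorname{sl}_i\ge c\|\nabla h_{k-i-1}\|$, and property 2 applies.

It follows that $X_{k-1}=\{(ta,0):t\ge0\}$, on which $f_k=\omega(t/\sqrt2-1)$. The slope there is $|\omega'|/\sqrt2$. This includes $t=0$, where the descent direction points into the ray. So level $k$ satisfies Assumption 1 as well. Its solution set is $X_k=\{(e+w,0)\}$, at distance $\sqrt2$ from the origin.

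*The solution is hidden.* Consider an algorithm with at most $N$ queries, and fix its random seed. Run it with $\bar h_{k-2}$ in place of $f_1$. Its queries and output do not depend on $w$.

Now draw $w$ uniformly from the unit sphere of $e^\perp$. By (8), except with probability $(N+1)e^{-n/32}$, all these points satisfy $\langle w,z\rangle\le\|z\|/4$. They then satisfy $\langle a,z\rangle\le0.9\|z\|$. The set defined by this last inequality is the closure of its interior, so $\Delta_{k-2}$ vanishes on it together with its derivatives up to order $k-1$. The run on the true instance is therefore identical.

Any $1/2$-solution has $\langle w,z\rangle\ge1/2$ and $\|z\|<2$, so the output is not one. Averaging over the seed, success on every instance requires $(N+1)e^{-n/32}\ge1/2$. ∎

### B.3 Proof of Lemma 4

*Base case.* Choose a smooth function $\theta$ on $[-1,1]$ that equals $1$ on $[-1,0.9]$, is positive on $[-1,1)$, and has $\theta(1)=0$ and $\theta'(1)<0$. With $\gamma=\langle a,z\rangle/\|z\|$ and $q(0)=0$, put
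$$
q(z)=\|z\|^2\theta(\gamma),\qquad h_0=\sqrt{1+q}-1.
$$
The zero set of $h_0$ is the ray, and $h_0=\bar h_0$ where $\gamma\le0.9$. Direct computation gives
$$
\|\nabla q\|^2=\|z\|^2\big(4\theta^2+(1-\gamma^2)\theta'^2\big).
$$
The ratio $\|\nabla q\|^2/q$ is a positive continuous function of $\gamma\in[-1,1)$, and it tends to $2|\theta'(1)|$ as $\gamma\to1$. Hence $cq\le\|\nabla q\|^2\le Cq$. This gives $\|\nabla h_0\|^2\ge cq/(1+q)$, and property 2 follows.

Homogeneity gives $\|D^lq\|\le C_l\|z\|^{2-l}$. The constants are dimension-free, because $q$ is built from $\|z\|$ and one linear form. By the chain rule, $h_0$ and $\bar h_0$ satisfy the $S^2$ bounds on the unit ball.

Outside the ball, each derivative of $q$ of positive order is $O(\sqrt{1+q})$. The $r$-th derivative of $\sqrt{1+q}$ with respect to $q$ is $O((1+q)^{1/2-r})$. So every term in the chain rule is bounded. This proves property 1.

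*Lifting.* Let $j\ge1$, and write $x=(z,y_1,\dots,y_{j-1})$ and $y=y_j$. The functions $h_{j-1}$ and $\Delta_{j-1}$ are Lipschitz and vanish at $0$. Choose a constant $\Lambda$ so that both are bounded in absolute value by $\Lambda\|x\|/4$.

Let $\chi$ be a smooth cutoff equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$, with $|\chi'|\le2$. Define
$$
U(x,y)=\chi\Big(\frac y{\Lambda\|x\|}\Big)\Delta_{j-1}(x),\qquad E=y-\bar h_{j-1}(x)-U(x,y),\qquad h_j=\omega(E),
$$
where $U(0,y)=0$.

We have $|\partial_yU|\le1/2$, so $\partial_yE\ge1/2$. At $y=h_{j-1}(x)$ we have $U=\Delta_{j-1}(x)$, and so $E=0$. This proves property 3. The bound $\|\nabla h_j\|\ge|\omega'(E)|/2$ proves property 2.

On the support of $U$ we have $\|x\|\le\|(x,y)\|\le(1+2\Lambda)\|x\|$, and the $l$-th derivative of the cutoff factor is $O(\|x\|^{-l})$. Since $\Delta_{j-1}\in S^{j+1}$ and $|\Delta_{j-1}|\le C\|x\|$, the Leibniz rule gives $U\in S^{j+1}$. In particular, $h_j$ has bounded derivatives of positive order outside the unit ball.

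Inside the ball, write
$$
\Delta_j=-U\int_0^1\omega'\big(y-\bar h_{j-1}-tU\big)\,dt.
$$
The argument of $\omega'$ satisfies the $S^1$ bounds uniformly in $t$. Because $\omega'(0)=0$, so does the integral. The product therefore satisfies the $S^{j+2}$ bounds. It also vanishes wherever $\Delta_{j-1}$ does, which completes property 1. ∎

## C Proof of the Result in Section 4.4

### C.1 The hard instance and Technical Lemmas

Under the hypotheses of Theorem 3(b), define
$$
R=\ell_k=10\varepsilon,\qquad\ell_{i-1}=\mu_i(10\ell_i)^{p_i},\qquad
N=\Big\lfloor\Big(\frac{R^{1+\nu}}{256\,\ell_0}\Big)^{2/(1+3\nu)}\Big\rfloor .
$$
Since $10R\le1$, we have $\ell_{i-1}\le10\cdot2^{-11}\ell_i$ and $\ell_0\le100\cdot2^{-11}\ell_1^{1+\nu}$. These bounds imply $N\ge4$. Put $\delta=R/\sqrt N$, $\tau=1/(16N)$ and $A=16\ell_0$. Then
$$
A\le\ell_1^{1+\nu},\qquad A\le\delta^{1+\nu}\tau^\nu. \tag{9}
$$

The variable is $x=(s_2,\dots,s_k,z)$ with $z\in\mathbb R^n$. Given orthonormal $v_1,\dots,v_N\in\mathbb R^n$, write
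$$
u_i=s_i/\ell_{i-1},\qquad w_j=\langle v_j,z\rangle/\delta,\qquad b_j=\tfrac12-\tfrac j{4N}.
$$
With $\lambda$ ranging over the probability simplex in $\mathbb R^N$, let
$$
H(w)=\max_\lambda\Big\{\langle\lambda,b-w\rangle-\tfrac\tau2\|\lambda\|^2\Big\},\qquad g(x)=H(w)-\sum_{i=2}^ku_i.
$$
The function $H$ is convex and lies between $\max_j(b_j-w_j)-\tau/2$ and $\max_j(b_j-w_j)$. Its gradient is minus the maximizing $\lambda$, and it is $(1/\tau)$-Lipschitz.

Define
$$
K_1=\{0\le u_i\le2\ \forall i,\ \ w_j\ge-1\ \forall j\},\qquad K_2=\{\|z\|\le R\},\qquad K=K_1\cap K_2.
$$
Then $0\in K\subset X_0$, and $H\le3/2$ on $K$. Let $\psi(t)=0$ for $t\le0$, and $\psi(t)=\int_0^t\min\{s,1\}^\nu ds$ for $t>0$. The objectives are
$$
f_1=\tfrac18\Big[\operatorname{dist}(x,K_1)^{1+\nu}+\operatorname{dist}(x,K_2)^{1+\nu}+A\,\psi(g(x))\Big],\qquad f_i=s_i\quad(i\ge2). \tag{10}
$$
For $\nu=0$, we select the zero subgradient of each summand of $f_1$ wherever that summand vanishes.

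**Lemma 5.** Under Assumption 3, let $F_r^\circ$ be the common value of $F_r$ on $X_k$. For all $x\in X_0$,
$$
F_r(x)-F_r^\circ\ge2^{k+1}r_0\big(\operatorname{dist}(x,X_k)/r-2\big).
$$

**Lemma 6.** The objectives (10) satisfy Assumption 3. Every point of $X_k$ has $w_j\ge7/32$ for all $j$.

**Lemma 7.** Let $v_1,\dots,v_N$ be a uniformly random orthonormal frame, with $n$ sufficiently large. Consider any algorithm with $M=\lfloor N/2\rfloor$ queries and output in $X_0$. With probability at least $3/4$, its output on (10) has $|w_j|\le\tau$ for all $j>M$.

### C.2 Proof of Theorem 3 and Corollary 1

*Upper bound.* We claim that each stage of Algorithm 2 starts within distance $6r$ of $X_k$. This holds at the first stage, where $6r\ge1$. If it holds at some stage, the search region meets $X_k$, so the new point has $F_r\le F_r^\circ+r_0$. By Lemma 5 this point is within $3r$ of $X_k$, which proves the claim for the next stage. The last stage has $3r=\varepsilon$.

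Since $r_{i-1}\le r_i/4$, the $i$-th weight in (2) is at most $2^{1-i}$. So $\nabla F_r$ has Hölder constant at most $4$. Also $r_0\le r^{1+\nu}$. By Fact 1, a stage costs
$$
O\big((r^{1+\nu}/r_0)^{2/(1+3\nu)}\big)
$$
queries. Unrolling (2) gives $r_0=c\,\bar\mu\,r^P$, with $c$ depending only on the $p_i$. Because $P>1+\nu$, these costs form a geometric series with sum $O(N^*)$.

*Lower bound.* Projecting the output onto $X_0$ cannot increase its distance to $X_k$, so assume it lies in $X_0$. By Lemmas 6 and 7, with probability at least $3/4$, the output after $\lfloor N/2\rfloor$ queries is at distance at least
$$
\delta\sqrt{N/2}\,\Big(\frac7{32}-\frac1{16}\Big)=\frac{5R}{32\sqrt2}>\varepsilon
$$
from $X_k$. Hence the success probability is at most $1/4$ for some fixed frame. Unrolling the recursion gives $\ell_0=C\bar\mu\,\varepsilon^P$, with $C$ depending only on the $p_i$. So $N=\Omega(N^*)$.

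*Corollary 1.* Here $\mu r_0/4=(\mu r/4)^{2^k}$ and $100\mu\ell_0=(1000\mu\varepsilon)^{2^k}$. Therefore
$$
\frac r{\sqrt{r_0}}=\frac2{\sqrt\mu}\Big(\frac4{\mu r}\Big)^{2^{k-1}-1},\qquad
N=\Big\lfloor\frac1{160\sqrt\mu}\Big(\frac1{1000\mu\varepsilon}\Big)^{2^{k-1}-1}\Big\rfloor.
$$
The first quantity at least doubles from one stage to the next, and the last stage has $r=\varepsilon/3$. Both bounds follow. ∎

### C.3 Proofs of Technical Lemmas

**Proof of Lemma 5.** Put $d_i=\operatorname{dist}(x,X_i)$ and $\gamma_i=\mu_ir_i^{p_i-1}=4r_{i-1}/r_i\le1$. For every $t\ge0$ we have $\mu_it^{p_i}\ge\gamma_i(t-r_i)$. Apply the growth condition at the projection of $x$ onto $X_{i-1}$. Since $f_i$ is $1$-Lipschitz,
$$
f_i(x)-f_i^*\ge\gamma_i(d_i-d_{i-1}-r_i)-d_{i-1}\ge\gamma_i(d_i-r_i)-2d_{i-1}.
$$
Multiplying by $2^{i-1}/r_{i-1}$ gives
$$
\frac{2^{i-1}}{r_{i-1}}\big(f_i(x)-f_i^*\big)\ge2^{i+1}\frac{d_i}{r_i}-2^i\frac{d_{i-1}}{r_{i-1}}-2^{i+1}.
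$$
Sum over $i$, use $d_0=0$, and multiply by $r_0$. ∎

**Proof of Lemma 6.** All objectives are convex, because $g$ is convex and $\psi$ is convex and nondecreasing.

*Smoothness.* For a closed convex set with projection $\Pi$, the residual $y=x-\Pi(x)$ is $1$-Lipschitz in $x$. The gradient of $\operatorname{dist}^{1+\nu}$ is $(1+\nu)\|y\|^{\nu-1}y$, and the map $y\mapsto\|y\|^{\nu-1}y$ is $\nu$-Hölder with constant at most $2$. So on $X_0$, the gradient of each distance term has norm at most $2$ and Hölder constant at most $4$.

Let $\xi=\min\{\delta,\ell_1\}$. Then $A\le\xi^{1+\nu}$ by (9), and
$$
\|\nabla g\|\le\frac2\xi,\qquad
\|\nabla g(x)-\nabla g(x')\|\le\frac1\delta\min\Big\{2,\frac{\|x-x'\|}{\tau\delta}\Big\}\le\frac{2\|x-x'\|^\nu}{\delta^{1+\nu}\tau^\nu}.
$$
The function $\psi'$ takes values in $[0,1]$ and is $\nu$-Hölder with constant $1$. By (9), the gradient of $A\psi(g)$ has norm at most $2$ and Hölder constant at most $4+2$. Thus $\nabla f_1$ has norm at most $6/8$ and Hölder constant at most $14/8$.

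*Solution sets.* Let $z^*=\delta\sum_jv_j$. The point $(0,z^*)$ lies in $K$ and has $H\le-1/2$. Therefore all $f_i^*=0$, and
$$
X_1=K\cap\{g\le0\},\qquad X_i=X_1\cap\{s_2=\dots=s_i=0\}.
$$
On $X_k$ we have $H\le0$, so $w_j\ge b_j-\tau/2\ge7/32$.

*Growth at levels $i\ge2$.* Let $x\in X_{i-1}$. We move it into $X_i$ as follows.

- If $i<k$, replace $u_{i+1}$ by $\min\{u_{i+1}+u_i,2\}$ and set $s_i=0$. The constraint $g\le0$ is preserved, because $H\le3/2$ on $K$. The move has length at most $(\ell_{i-1}+\ell_i)u_i$.
- If $i=k$, replace $z$ by $z+\beta(z^*-z)$ with $\beta=\min\{1,2u_k\}$, and set $s_k=0$. By convexity the new point lies in $K$ and has $H\le(1-\beta)u_k-\beta/2\le0$. The move has length at most $(\ell_{k-1}+4\ell_k)u_k$.

In both cases $\operatorname{dist}(x,X_i)\le10\ell_i(u_i/2)$. Since $u_i/2\le1$,
$$
\mu_i\operatorname{dist}(x,X_i)^{p_i}\le\ell_{i-1}u_i/2\le s_i=f_i(x).
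$$

*Growth at level 1.* Let $x\in X_0$ and $D=\operatorname{dist}(x,K_1)+\operatorname{dist}(x,K_2)$. Then $D^{1+\nu}\le16f_1(x)$.

Project $x$ onto $K_1$. This clips coordinates and does not increase $\|z\|$. Then shrink $z$ radially into $K_2$, which keeps the point in $K_1$. The result $x'\in K$ satisfies $\|x-x'\|\le D$.

Put $\theta=[g(x')]_+/2\in[0,1]$. Raising $u_2$ by $2\theta$ moves $x'$ into $X_1$, because $H\le3/2$ on $K$. Hence
$$
\operatorname{dist}(x,X_1)\le D+2\ell_1\theta\le\max\{2D,\,4\ell_1\theta\}.
$$
We also have $\theta\le\min\{[g(x)]_+/2,1\}+D/\xi$ and $\psi(t)\ge\min\{[t]_+/2,1\}^{1+\nu}$. Since $A\le\xi^{1+\nu}$,
$$
A\theta^{1+\nu}\le2\big(A\psi(g(x))+D^{1+\nu}\big)\le32f_1(x).
$$
Recall that $\operatorname{dist}(x,X_1)\le1$ and $p_1\ge1+\nu$. If $\operatorname{dist}(x,X_1)\le2D$, then
$$
\mu_1\operatorname{dist}(x,X_1)^{p_1}\le4\mu_1D^{1+\nu}\le f_1(x).
$$
Otherwise,
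$$
\mu_1\operatorname{dist}(x,X_1)^{p_1}\le(2/5)^{p_1}\ell_0\,\theta^{1+\nu}\le A\theta^{1+\nu}/32\le f_1(x).
$$
This proves the growth condition at level 1. ∎

**Proof of Lemma 7.** For $t\le N$, define $f_1^{(t)}$ by (10), with $\lambda$ restricted to its first $t$ coordinates and with the constraints $w_j\ge-1$ kept only for $j\le t$. This function depends on the frame only through $v_1,\dots,v_t$.

Suppose a point has $|w_j|\le\tau$ for all $j\ge t$. For $j>t$,
$$
(b_t-w_t)-(b_j-w_j)\ge\tfrac1{4N}-2\tau=2\tau.
$$
If the maximizer in $H$ had $\lambda_j>0$, optimality would require $b_j-w_j-\tau\lambda_j\ge b_t-w_t-\tau\lambda_t$. This is impossible, so $\lambda_j=0$. The omitted constraints in $K_1$ are also satisfied. Hence $f_1$ and $f_1^{(t)}$ have the same value and gradient at this point.

Fix the random seed, and consider the modified run in which the $t$-th query is answered using $f_1^{(t)}$. Count the output as point $M+1$. Point $t$ of this run depends only on $v_1,\dots,v_{t-1}$. Given these vectors, each $v_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension at least $n-N$.

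By (8) and a union bound, the probability that some point $t$ has $|w_j|>\tau$ for some $j\ge t$ is at most
$$
2N^2\exp\big(-(n-N)\delta^2\tau^2/2\big).
$$
This is at most $1/4$ for large $n$. Outside this event every answer in the modified run is the true answer, so the two runs coincide and the output has the stated property. ∎
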